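# The Price of the Unbiased Reset: An Exact Threshold for Self-Sustained Firing in Spike-based Implicit Differentiation

Claude

*Autonomous unpublished manuscript*

## Abstract

The SPIDE method trains feedback spiking neural networks by letting ternary neurons solve the linear system of implicit differentiation. Its theory controls positive spikes minus negative spikes, while its energy cost depends on their sum. We ask whether the backward network stops firing when it has no gradient to transmit. The answer is governed by the sum $h\in[0,1]$ of the threshold and the reset potential, which SPIDE sets to zero to remove bias. We prove that the critical spectral norm for $n$ neurons to fire forever without input is exactly $h/L_n$, where $L_n\sim\frac2\pi\ln n$ is the Lebesgue constant of Chebyshev interpolation. This holds whenever $h\le L_n/(L_n+8)$, and for all other resets it holds up to a bounded additive change of $L_n$. Over all widths, the largest firing rate sustainable without input at spectral norm $\gamma$ is $\Theta(e^{-\pi h/(2\gamma)})$, and we find the leading constant for $0<h<1$. For nonzero gradients, we bound the fraction of spikes that cancel, independently of the width.

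## 1. Introduction

Spiking neural networks (SNNs) spend energy mainly when neurons fire. To obtain this saving during training, Xiao et al. (2023) proposed spike-based implicit differentiation on the equilibrium state (SPIDE). Its backward stage is a recurrent network with spikes in $\{-1,0,1\}$, whose signed firing rates approach the solution of $\beta=A\beta+g$ under norm restrictions on $A$ and $g$. They also move the reset potential from zero to minus the threshold, which makes the estimate unbiased in their error model.

With binary spikes, the rate that carries the answer is also the rate that costs energy. With ternary spikes, a positive spike followed by a negative one costs two events and leaves the answer unchanged. Convergence of the signed rate therefore says nothing about sparsity, and the energy estimate of SPIDE rests on a measured firing rate of about 3%. This suggests a question: **how much can the backward network fire when there is nothing to compute, and how does this depend on the reset?**

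We answer the question in the worst case over the weights. Our contributions are:

1. We determine the critical spectral norm for self-sustained firing. It equals $h/L_n$ for every $n$ if $h\le1/9$, and for all large $n$ if $h<1$. It is zero at the unbiased reset. The extremal network is a discrete Hilbert transform around which a single spike circulates.
2. We show that the largest idle firing rate is $\Theta(e^{-\pi h/(2\gamma)})$ for every reset, with leading constant $4.535\ldots$ for $0<h<1$ as $\gamma\to0$. The bias of the reset is linear in $h$, so a little bias suppresses idle firing exponentially.
3. For nonzero gradients, we give a width-independent condition under which the total firing rate is close to the least rate that can represent the solution.

## 2. Related Work

**Learning with Signed Spikes.** Signed error spikes are used by O'Connor and Welling (2016), with threshold $1/2$ and unit spikes, and by Thiele et al. (2020), in feedforward networks. SPIDE brings them to the feedback networks of Xiao et al. (2021). The analyses of Tang et al. (2017), Chou et al. (2019) and Moser and Lunglmayr (2023) concern the value that a spike train represents. Oppositely tuned neurons that keep triggering each other are known in spike coding as the ping-pong effect (Boerlin et al., 2013). We are not aware of an earlier sharp condition for such activity in terms of the spectral norm and the reset.

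**Hysteresis and Limit Cycles.** Hysteresis is a standard remedy for chattering in quantized systems (Kofman and Junco, 2001). Ceragioli et al. (2011) bound the data rate of hysteretic quantized consensus and observe that limit cycles can remain. In digital filters, rounding permits zero-input limit cycles (Jackson, 1979), while a contraction condition allows them to be suppressed in every dimension (Vaidyanathan and Liu, 1987). Spiking neurons retain their rounding residual, and we show that no dimension-free norm bound suffices for them.

**Analytic Tools.** Pairing the input of a nonlinearity with the increment of its output is the idea of the Popov criterion (Popov, 1961). The logarithm in our threshold is that of triangular truncation (Kwapień and Pełczyński, 1970), which also appears in Gauss–Seidel iteration (Oswald, 1994). The constant $L_n$ and the use of skew-circulant matrices to attain it occur in Mathias (1993). Lemma 2 is a version of the optimality of stripes in long-range Ising chains, proved by Giuliani et al. (2006) through reflection positivity. We prove the version we need by one-sided approximation, in the spirit of Graham and Vaaler (1981). The new step is to reduce arbitrary spiking trajectories, including those with saturated neurons, to binary ones with no loss in the constant.

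## 3. Preliminaries

### 3.1 The Backward Stage of SPIDE

As in SPIDE, we normalize $V^b_{th}-u^b_{reset}=1$. Put
$$h=V^b_{th}+u^b_{reset}\in[0,1],\qquad \theta=V_{th}^b=\frac{1+h}2,\qquad \kappa=1-h .$$
The unbiased reset is $h=0$, and the conventional choice $u^b_{reset}=0$ is $h=1$. After a spike that just reaches the threshold, the input must reverse by more than $h$ to trigger the opposite spike. So $h$ is a hysteresis width.

Let $A\in\mathbb R^{n\times n}$ be the masked, transposed and rescaled feedback matrix, and let $g$ be the loss gradient. For $t\ge1$,
$$v[t]=u[t-1]+As[t-1]+g,\qquad s_i[t]=\operatorname{sign}(v_i[t])\,\mathbb 1\{|v_i[t]|>\theta\},\qquad u[t]=v[t]-s[t].$$
We take $s[0]=0$ and allow any $u[0]$. Throughout, $\|A\|_2\le\gamma$ with $\gamma>0$. If $g\neq0$, we assume $\gamma<1$ and put $\beta=(I-A)^{-1}g$. If $g=0$, we put $\beta=0$.

Define the signed count $N[t]=\sum_{\tau\le t}s[\tau]$, its error $y[t]=N[t]-t\beta$, and $x=u+y$. Summing the dynamics gives
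$$x[t]=u[0]-A\beta+Ay[t-1],\qquad v[t+1]=u[0]+g-(I-A)y[t].\tag{1}$$

A neuron fires at most once per step, so it can fall behind its input. We omit indices in entrywise statements, and define the *backlog* $q=\lceil(|u|-\theta)_+\rceil$ and the residual $\bar u=u-sq$. The firing rule gives
$$|\bar u|\le\theta,\qquad s=0\ \Rightarrow\ q=0,\qquad s\ne0\ \Rightarrow\ s\bar u>-\kappa/2.\tag{2}$$

### 3.2 Total Firing Rate

The total firing rate is
$$r=\limsup_{T\to\infty}\frac1{nT}\sum_{t=1}^T\|s[t]\|_1 .$$
Any spike train whose signed rates converge to $\beta$ has $r\ge b:=\|\beta\|_1/n$. The excess $r-b$ consists of spikes that cancel.

When $g=0$, a step without spikes leaves the state fixed forever. So either the network falls silent, or it fires at every step and $r\ge1/n$. We study two extremal quantities, both for $g=0$:

- The **critical norm** $\gamma_c(n,h)$ is the infimum of $\|A\|_2$ over $n$-neuron networks that fire forever from some initial potential.
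- The **idle rate** $\rho(\gamma,h)$ is the supremum of $r$ over all $n$, all $A$ with $\|A\|_2\le\gamma$, and all initial potentials.

### 3.3 The Lebesgue Constants

For an integer $m\ge1$, let $\xi_k=(2k-1)\pi/m$ and
$$L_m=\frac1m\sum_{k=1}^m\frac1{\sin(\xi_k/2)}=\frac1m\sum_{k=1}^m\cot\frac{\xi_k}4 .$$
Thus $L_1=1$, $L_2=\sqrt2$, $L_3=5/3$, and always $L_m\ge1$. These are the Lebesgue constants for $m$ Chebyshev nodes. It is classical (Rivlin, 1974) that
$$L_m-\frac2\pi\ln(Km)\ \text{ decreases to }0,\qquad K=\frac8\pi e^{0.5772\ldots}=4.535\ldots,\tag{3}$$
where the exponent is Euler's constant. Below, $C$ denotes a positive absolute constant that may change from line to line.

## 4. Self-Sustained Firing in the Backward Stage

Section 4.1 constructs networks that never stop firing. Section 4.2 introduces the energy used for all upper bounds, and Section 4.3 shows that the construction is optimal. Section 4.4 treats nonzero gradients, and Section 4.5 discusses the choice of reset.

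### 4.1 A Circulating Spike

Consider the $m\times m$ matrix
$$H_{ij}=\frac1{m\sin\big(\pi(j-i+\frac12)/m\big)} .$$
It is orthogonal, although each of its rows has absolute sum $L_m$. With $A=-aH$, let neurons $1,\dots,m$ fire positive spikes in turn, and then negative spikes in turn. All inputs that reach a neuron between two of its own spikes then have the same sign, and they add up to $aL_m$. The pattern sustains itself once this exceeds the hysteresis width.

**Theorem 1.** *Suppose $\gamma L_m>h$. There is a multiple $A$ of an $m\times m$ orthogonal matrix, with $\|A\|_2\le\gamma$, that has the following properties.*

*(a) With $g=0$ and a suitable $u[0]$, the network fires at every step. In particular, $r\ge1/m$.*

*(b) There is $c>0$ such that, for every $T$, the network with $u[0]=0$ and $g=(I-A)\mathbf 1/T$ emits at least $cT-1$ spikes in its first $T$ steps.*

*If $h<1$, one can also require $\|A\|_\infty<1$.*

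The proof is in Appendix A. In (b) the solution is $\mathbf 1/T$, so one spike per neuron would represent it exactly. For $h<1$ and large $T$, this example starts from rest and meets every hypothesis of Theorem 1 of Xiao et al. (2023).

### 4.2 An Energy for Spike Counts

We first show that the potentials stay bounded.

**Lemma 1.** *If $\gamma<1/2$ and $\|\beta\|_\infty\le1/2$, then $y$, $x$ and $u$ are bounded. If also $g=0$, the trajectory is eventually periodic.*

Assume these hypotheses. For a bounded array $f=(f_i[t])$, let $\langle f\rangle$ be the limit of $\frac1{nT}\sum_i\sum_{t\le T}f_i[t]$ along a fixed free ultrafilter, chosen so that $\langle|s|\rangle=r$. This mean is linear, positive and invariant under time shifts. For $g=0$, it is simply the average over the neurons and one period.

Write $\Delta_df[t]=f[t]-f[t-d]$ and $\Delta=\Delta_1$. The time shift $U$ is unitary on the Hilbert space generated by the form $\langle ff'\rangle$. Let $\mu_f$ be the spectral measure of $f$, and define
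$$\mathcal E(f)=\int|1-e^{\mathrm i\xi}|\,d\mu_f(\xi)=\sum_{d\ge1}w_d\,\langle(\Delta_df)^2\rangle,\qquad w_d=\frac4{\pi(4d^2-1)} .$$
The two expressions agree by the Fourier series of $|\sin(\xi/2)|$.

Since $\Delta=I-U$, the spectral theorem and the Cauchy–Schwarz inequality give the first relation below. Shift invariance gives the second, and (1) gives the third:
$$|\langle f'\,\Delta f\rangle|\le\sqrt{\mathcal E(f)\mathcal E(f')},\qquad \langle f\,\Delta f\rangle=\tfrac12\langle(\Delta f)^2\rangle,\qquad \mathcal E(x)\le\gamma^2\mathcal E(y).\tag{4}$$

Among binary arrays that switch at rate $1/m$, the square wave has the largest energy.

**Lemma 2.** *Let $p$ take values in $\{0,1\}$, and suppose $\langle|\Delta p|\rangle\le z$ with $z\ge1/m$. Then $\mathcal E(p)\le L_mz/2$.*

Both lemmas are proved in Appendix B.

### 4.3 The Critical Norm and the Idle Rate

Let $g=0$, so that $y=N$ and $\Delta N=s$. By (2) and (4),
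$$\frac h2\,r\le\langle sx\rangle\le\gamma\,\mathcal E(N).$$
If each count took only two values, Lemma 2 would now match Theorem 1. However, counts can range over many levels and neurons can saturate, and then $\mathcal E(N)$ may exceed the binary bound. We show that both effects pay for themselves. Saturation increases $\langle sx\rangle$. To move through several levels, the input must cross ranges that lie outside every hysteresis interval, which wastes part of $\mathcal E(x)$.

**Theorem 2.** *Suppose $g=0$, $\gamma\le(1-h)/8$ and $\gamma L_m\le h$. Then $r<1/m$ for every width and every initial potential.*

The proof is in Appendix C. Together with Theorem 1, it gives our main result.

**Corollary 3.** *(a) If $0\le h\le L_n/(L_n+8)$, then*
$$\gamma_c(n,h)=\frac h{L_n}.$$
*(b) Suppose $\gamma\le(1-h)/8$, and let $m_*$ be the least $m$ with $\gamma L_m>h$. If $m_*=1$, then $\rho(\gamma,h)=1$. Otherwise,*
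$$\frac1{m_*}\le\rho(\gamma,h)\le\frac1{m_*-1}.$$
*In particular, for fixed $0<h<1$,*
$$\rho(\gamma,h)\sim K\,e^{-\pi h/(2\gamma)}\qquad(\gamma\to0).$$

*Proof.* Theorem 1 gives $\gamma_c\le h/L_n$, which settles (a) for $h=0$. For $h>0$, the hypothesis of (a) says that $h/L_n\le(1-h)/8$. Theorem 2 with $m=n$ and $\gamma=h/L_n$ then gives $r<1/n$, so the network falls silent.

For (b), apply Theorem 1 with $m_*$ and Theorem 2 with $m_*-1$. The asymptotic formula follows from (3) and $L_{m_*-1}\le h/\gamma<L_{m_*}$. ∎

Part (a) covers every $n$ when $h\le1/9$, and every $h\le1/2$ when $n\ge64{,}000$. At $h=1$ the hysteresis intervals fill the line, so the proof of Theorem 2 no longer applies. A different argument, based on the parity of the count, covers every reset and loses only a constant factor in the rate.

**Theorem 4.** *For all $h\in[0,1]$, $\gamma>0$ and $n\ge1$,*
$$e^{-\pi h/(2\gamma)}\le\rho(\gamma,h)\le C\,e^{-\pi h/(2\gamma)},\qquad \frac h{L_n+C}\le\gamma_c(n,h)\le\frac h{L_n}.$$

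The proof is in Appendix D.

### 4.4 Nonzero Gradients

The same ratio $\gamma L_m/h$ controls cancellation while the network is computing a gradient.

**Theorem 5.** *Suppose $h>0$, $\gamma<1/2$ and $\|\beta\|_\infty\le1/2$. For every width, every initial potential and every integer $m\ge1$,*
$$r-b\le\max\Big\{\frac1m,\ \varepsilon r\Big\},\qquad \varepsilon=C\Big(\frac{\gamma L_m}h\Big)^2 .$$
*In particular, if $\varepsilon\le1/2$, then $b\le r\le(1+2\varepsilon)\,b+1/m$.*

The proof is in Appendix E.

**Remark.** The upper bounds on $r$ also hold for the multi-layer backward stage of SPIDE, with $\gamma$ the largest spectral norm of its inter-layer matrices. Some connections then have no delay. This changes $v$ in (1) by a bounded term, which does not affect Lemma 1. The proofs otherwise use the weights only through $\langle(\Delta_dx)^2\rangle\le\gamma^2\langle(\Delta_dy)^2\rangle$, which holds by shift invariance in each layer.

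### 4.5 Choosing the Reset

In the error model of Xiao et al. (2023), the residual for a positive signal is uniform on $[u^b_{reset},V^b_{th}]$. Its mean is $h/2$, which gives a bias of size $h/(2T)$ after $T$ steps. In the range of Theorem 2, guaranteeing $r<1/m$ without input requires exactly $h\ge\gamma L_m$. Table 1 evaluates this trade-off.

**Table 1.** Worst-case idle rate at $\gamma=0.05$, computed from Corollary 3.

| $V^b_{th}$ | $u^b_{reset}$ | Mean residual | Idle rate $\rho$ |
|---|---|---|---|
| 0.5 | −0.5 | 0 | 1 |
| 0.55 | −0.45 | 0.05 | between 1/6 and 1/5 |
| 0.575 | −0.425 | 0.075 | between 1/25 and 1/24 |
| 0.6 | −0.4 | 0.1 | between 1/119 and 1/118 |

## 5. Conclusion

The quantity that SPIDE sets to zero to remove bias is also the hysteresis that protects its backward stage from cancelling spikes. Without it, no positive bound on the spectral norm guarantees sparse firing. With it, the critical norm is $h/L_n$ and the idle rate decays as $e^{-\pi h/(2\gamma)}$.

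The results have three limitations. The exact formula for $\gamma_c$ is proved only for $h\le L_n/(L_n+8)$, and we do not know whether the constant in $L_n+C$ can be removed beyond that range. The upper bounds concern long-run rates of neurons without leak, and do not bound short transients. Finally, these are worst-case statements, consistent with the low rates measured on trained networks. It would be interesting to find the corresponding law for random or trained weights.

## Appendix A. Proof of Theorem 1

For integers $k$, let $\eta_k=1/\big(m\sin(\pi(k-\frac12)/m)\big)$. Then $H_{ij}=\eta_{j-i+1}$, $\eta_{k+m}=-\eta_k$, $\eta_m=\eta_1$ and $\sum_{k=1}^m\eta_k=L_m$.

For $z\in\mathbb Z+\frac12$, a geometric sum gives
$$\frac1m\sum_{k=1}^me^{\mathrm i\xi_kz}=\frac{\mathrm i}{m\sin(\pi z/m)}.$$
Hence $\mathrm iH=\sum_ke^{\mathrm i\xi_k/2}\,\overline{f_k}f_k^\top$, where the vectors $f_k=(e^{\mathrm i\xi_kj}/\sqrt m)_j$ form an orthonormal basis. So $H$ is orthogonal.

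Since $\eta_{k+m}=-\eta_k$, the matrix $H$ commutes with the signed shift $J\sigma=(-\sigma_m,\sigma_1,\dots,\sigma_{m-1})$. Also $(H\mathbf 1)_1=L_m$. For $i\ge2$, the entry $(H\mathbf 1)_i$ is a signed sum of $\eta_1,\dots,\eta_m$ in which $\eta_1$ and $\eta_m$ cancel. Therefore $|(H\mathbf 1)_i|\le L_m-2\eta_1$.

If $h=0$, it suffices to treat $m=1$ and take $m$ uncoupled copies. So assume $h>0$ or $m=1$. We can then choose $a\in(h/L_m,\gamma]$ with $a(L_m-\eta_1)\le h$, and with $aL_m<1$ if $h<1$. Put
$$A=-aH,\qquad \delta=\frac{aL_m-h}2>0,\qquad \psi=(I-A)\mathbf 1 .$$
Then $\|A\|_2=a$ and $\|A\|_\infty=aL_m$. As $2\delta\le a\eta_1$,
$$\psi_1/2=\theta+\delta,\qquad |\psi_i|/2\le\theta+\delta-a\eta_1\le\theta-\delta\quad(i\ge2).\tag{5}$$

Let $\sigma=\mathbf 1-2N$. Suppose that $\sigma[t-1]=J^k\mathbf 1$ and
$$\big\|v[t]-\tfrac12(I-A)\sigma[t-1]\big\|_\infty<\delta.\tag{6}$$
Then $v[t]$ is within distance less than $\delta$ of $J^k\psi/2$ in each coordinate. By (5), $s[t]=J^ke_1$. Hence $\sigma[t]=J^k(\mathbf 1-2e_1)=J^{k+1}\mathbf 1$. Starting from $N=0$, the network therefore fires at every step for as long as (6) holds.

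For (a), take $u[0]=\psi/2$. The left side of (6) is then always zero.

For (b), summing the dynamics gives
$$v[t]=\tfrac12(I-A)\sigma[t-1]+\big(t/T-\tfrac12\big)\psi .$$
Until the first spike, $v[t]=t\psi/T$, so no neuron fires while $t/T\le\frac12-\delta/\psi_1$. Condition (6) then holds for all $t$ with $|t/T-\frac12|<\delta/\psi_1$. Since $\delta/\psi_1<\frac12$, these steps lie in $[1,T]$, and there are at least $2\delta T/\psi_1-1$ of them. ∎

## Appendix B. Proofs of the Lemmas

### B.1 Proof of Lemma 1

Let $c=\|u[0]+g\|_\infty+1$ and write $y=y[t]$. If $|y_i|>|(Ay)_i|+c$, then (1) gives $s_i[t+1]=-\operatorname{sign}y_i$. Since $|\beta_i|\le1/2$, in all cases
$$y_i|y_i|\,\big(s_i[t+1]-\beta_i\big)\le-\tfrac12y_i^2+2\big(|(Ay)_i|+c\big)^2 .$$
So $\Psi(y)=\frac13\sum_i|y_i|^3$ satisfies
$$\Psi(y[t+1])-\Psi(y[t])\le-\big(\tfrac12-2\gamma^2\big)\|y\|_2^2+O(1+\|y\|_2),$$
with an implied constant independent of $t$. Thus $\Psi$ decreases outside a fixed ball. The increments of $y$ are bounded, so $y$ is bounded, and so are $x$ and $u$ by (1).

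If $g=0$, then $N=y$ takes finitely many values and $N[t+1]$ is a function of $N[t]$. The trajectory is therefore eventually periodic. ∎

### B.2 Proof of Lemma 2

Let $\mu$ be the spectral measure of $1-2p$. It is a symmetric probability measure, with Fourier coefficients
$$\hat\mu(d)=1-2\langle|\Delta_{|d|}p|\rangle\ge1-2|d|z .$$
The probability measure $\nu=\frac1{mz}\mu+(1-\frac1{mz})\delta_0$ therefore has $\hat\nu(d)\ge1-2|d|/m$.

The $\pm1$ square wave of half-period $m$ has spectral measure
$$\nu_0=\sum_{k=1}^m\frac{\delta_{\xi_k}}{m^2\sin^2(\xi_k/2)},$$
and its autocorrelation is $\hat\nu_0(d)=1-2|d|/m$ for $|d|\le m$.

For $\tau>0$, put $P_\tau(\xi)=1/(\cosh\tau-\cos\xi)$ and
$$Q_\tau(\xi)=\frac{\cosh m\tau-\cos m\xi}{\cosh m\tau+1}\,P_\tau(\xi)=\sum_{|d|<m}\frac{\sinh((m-|d|)\tau)}{(\cosh m\tau+1)\sinh\tau}\,e^{\mathrm id\xi}.$$
The second equality is checked by multiplying by $\cosh\tau-\cos\xi$. We have $Q_\tau\le P_\tau$, with equality at every $\xi_k$, and the coefficients of $Q_\tau$ are positive. Hence
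$$\int P_\tau\,d\nu\ge\int Q_\tau\,d\nu\ge\int Q_\tau\,d\nu_0=\int P_\tau\,d\nu_0 .$$

With $\zeta=\sinh(\tau/2)$,
$$1-(\cosh\tau-1)P_\tau(\xi)=\frac{\sin^2(\xi/2)}{\sin^2(\xi/2)+\zeta^2}.$$
The integral of this function over $\zeta\in(0,\infty)$ is $\frac\pi2|\sin(\xi/2)|$. By Tonelli's theorem,
$$\int|\sin(\xi/2)|\,d\nu\le\int|\sin(\xi/2)|\,d\nu_0=\frac{L_m}m .$$
Finally,
$$\mathcal E(p)=\frac12\int|\sin(\xi/2)|\,d\mu=\frac{mz}2\int|\sin(\xi/2)|\,d\nu\le\frac{L_mz}2 .\qquad∎$$

### B.3 Two Estimates for the Weights

For $a,c\ge0$ and $0<z\le1$,
$$\sum_dw_d\min(cd,a)^2\le\frac2\pi\,ca,\tag{7}$$
$$\sum_dw_d\min(zd,2)\le\frac z\pi\Big(\ln\frac1z+C\Big).\tag{8}$$

Indeed, telescoping gives
$$\sum_{d>k}w_d=\frac2{\pi(2k+1)},\qquad \sum_{d\le k}d^2w_d=\frac1\pi\Big(k+\frac k{2k+1}\Big).$$
So (7) is an equality for $c=1$ and integer $a$. Its left side is convex in $a$ between consecutive integers, and general $c$ follows by scaling. For (8), split the sum at $k=\lceil1/z\rceil$ and use $\sum_{d\le k}dw_d\le\frac1\pi\ln k+C$.

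## Appendix C. Proof of Theorem 2

By Lemma 1, the trajectory is eventually periodic. Suppose that $r\ge1/m$. Let $p=N\bmod2$ and $M=N+sq$, so that $x=M+\bar u$ with $M$ integer. Define
$$G(z)=\int_0^z\mathbb 1\{\operatorname{dist}(\zeta,\mathbb Z)\le\kappa/2\}\,d\zeta,\qquad F(z)=z-\frac{G(z)}8 .$$
Both functions are odd, and $F$ is strictly increasing. Also $G(z+1)=G(z)+\kappa$, and $|G|\le\kappa/2$ on $[-\theta,\theta]$.

**Step 1: a lower bound on $\langle sF(x)\rangle$.** At a spike, (2) gives
$$sF(x)=\Big(1-\frac\kappa8\Big)(sN+q)+F(s\bar u)>\Big(1-\frac\kappa8\Big)(sN+q)-\frac{7\kappa}{16}.$$
By (4), $\langle sN\rangle=r/2$. The inequality stays strict after averaging, because a period contains a spike. Thus
$$\langle sF(x)\rangle>\frac h2\,r+\frac78\langle q\rangle.\tag{9}$$

**Step 2: an upper bound on $\langle sF(x)\rangle$.** Since $G$ is nondecreasing and 1-Lipschitz, $\Delta_dx\cdot\Delta_dG(x)\ge(\Delta_dG(x))^2$. Expanding the square gives
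$$(\Delta_dF(x))^2\le(\Delta_dx)^2-\frac{15}{64}(\Delta_dG(x))^2 .$$
By (4) and $s=\Delta N$,
$$\langle sF(x)\rangle\le\frac\gamma2\,\mathcal E(N)+\frac1{2\gamma}\,\mathcal E(F(x))\le\gamma\,\mathcal E(N)-\frac{15}{128\gamma}\,\mathcal E(G(x)).\tag{10}$$

**Step 3: comparison of the count with its parity.** Fix a neuron, a time $t$ and a lag $d$. Define the nonnegative integers
$$k_1=(|\Delta_dM[t]|-1)_+,\qquad k_2=\min(d,q[t]),\qquad k_3=\min(d,q[t-d]),$$
and let $S=k_1+k_2+k_3$. Since $G(x)=\kappa M+G(\bar u)$ and $|G(\bar u)|\le\kappa/2$, we have $k_1\le|\Delta_dG(x)|/\kappa$.

We also have $|\Delta_dN|\le1+S$. If $k_2=d$ or $k_3=d$, this follows from $|\Delta_dN|\le d$. Otherwise it follows from $N=M-sq$.

If $|\Delta_dN|\le1$, then $(\Delta_dN)^2=(\Delta_dp)^2$. If $|\Delta_dN|\ge2$, then $S\ge1$, and
$$(1+S)^2\le\frac{16}3\,(k_1^2+k_2^2+k_3^2).$$
For $S=1,2$ this follows from $\sum k_j^2\ge S$. For $S\ge3$ it follows from $1+S\le4S/3$ and $S^2\le3\sum k_j^2$.

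Averaging, summing with the weights $w_d$, and using (7), we obtain
$$\mathcal E(N)\le\mathcal E(p)+\frac{16}{3\kappa^2}\,\mathcal E(G(x))+\frac{64}{3\pi}\langle q\rangle.\tag{11}$$

**Step 4: conclusion.** The assumption $\gamma\le\kappa/8$ gives
$$\frac{16\gamma}{3\kappa^2}\le\frac1{12\gamma}<\frac{15}{128\gamma},\qquad \frac{64\gamma}{3\pi}\le\frac8{3\pi}<\frac78 .$$
So (9), (10) and (11) imply $\frac h2r<\gamma\,\mathcal E(p)$. The parity switches exactly at spikes, so $\langle|\Delta p|\rangle=r$. Lemma 2 gives $\mathcal E(p)\le L_mr/2$. Hence $h<\gamma L_m$, a contradiction. ∎

## Appendix D. Proof of Theorem 4

### D.1 A Bound on the Backlog

Under the hypotheses of Lemma 1, and for any such $g$,
$$\langle q\rangle\le2\gamma\,\mathcal E(y)+2b.\tag{12}$$
To see this, note that $\Delta y=s-\beta$. By (4),
$$\gamma\,\mathcal E(y)\ge\langle x\,\Delta y\rangle=\Big\langle(s-\beta)\Big(u+\frac{s-\beta}2\Big)\Big\rangle .$$
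If $s=0$, the quantity being averaged is at least $-|\beta|$, and $q=0$. If $s=1$, then $u>q-\frac12$, so it is at least $(1-\beta)(q-\beta/2)\ge q/2-|\beta|$. The case $s=-1$ is symmetric. Averaging gives (12).

### D.2 The Upper Bound on the Idle Rate

Let $g=0$. Since $r\le1$ and $h\le1$, the bound is trivial when $\gamma$ exceeds a fixed positive constant. So assume that $\gamma$ is below a small absolute constant and that $r>0$. Put $p=N\bmod2$ and $Z=\mathcal E(N)+\mathcal E(p)$.

**Step 1: an upper bound on $Z$.** Let
$$E_j=\sum_dw_d\,\big\langle\mathbb 1\{|\Delta_dN|=j\}\big\rangle,\qquad E_*=\sum_{j\ge3}j^2E_j .$$
Then $\mathcal E(N)=E_1+4E_2+E_*$ and $\mathcal E(p)\le E_1+E_*$. So $Z\le2(E_1+2E_2)+2E_*$.

From $N=x-u$, $|u|\le1+q$ and $|\Delta_dN|\le d$, we get
$$|\Delta_dN|-2\le|\Delta_dx|+\min(d,q[t])+\min(d,q[t-d]).$$
Since $j\le3(j-2)$ for $j\ge3$, the estimates (4), (7) and (12) give $E_*\le C\gamma Z$. Moreover $\langle|\Delta_dN|\rangle\le rd$, so $E_1+2E_2\le\sum_dw_d\min(rd,2)$. By (8),
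$$(1-C\gamma)\,Z\le\frac{2r}\pi\Big(\ln\frac1r+C\Big).\tag{13}$$

**Step 2: overshoots are small.** Let $o=(|v|-\theta)_+$ and $\ell=(|u|-\theta)_+=(o-1)_+$. Since $v[t]=u[t-1]+\Delta x[t]$, and $o=0$ when $s=0$,
$$\min(o[t],1)=o[t]-\ell[t]\le\ell[t-1]-\ell[t]+|s[t]|\,|\Delta x[t]| .$$
By (1), $\langle(\Delta x)^2\rangle\le\gamma^2r$. Averaging and applying the Cauchy–Schwarz inequality gives $\langle\min(o,1)\rangle\le\gamma r$.

**Step 3: a lower bound on $Z$.** Let $D(z)=\operatorname{dist}(z,2\mathbb Z)$. This function is 1-Lipschitz, takes values in $[0,1]$, and satisfies $D(N)=p$. At a spike, $su=o-\kappa/2$, so
$$|D(x)-p|\le\min(|u|,1)\le\kappa/2+\min(o,1).$$
Since $\langle p\,\Delta p\rangle=r/2$, Step 2 and (4) give
$$\Big(\frac h2-\gamma\Big)r\le\langle D(x)\,\Delta p\rangle\le\gamma\sqrt{\mathcal E(N)\,\mathcal E(p)}\le\frac\gamma2\,Z .$$
Combining this with (13) and using $h\le1$, we obtain $h/\gamma\le\frac2\pi\ln\frac1r+C$. This is the required upper bound on $r$.

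### D.3 The Remaining Assertions

Let $m=\lfloor e^{\pi h/(2\gamma)}\rfloor$. Then $Km>e^{\pi h/(2\gamma)}$, so $\gamma L_m>h$ by (3). Theorem 1 gives $\rho\ge1/m\ge e^{-\pi h/(2\gamma)}$.

Theorem 1 also gives $\gamma_c\le h/L_n$. Conversely, suppose that an $n$-neuron network with $\|A\|_2\le\gamma$ fires forever. Then $1/n\le Ce^{-\pi h/(2\gamma)}$, so $h/\gamma\le L_n+C$ by (3). ∎

## Appendix E. Proof of Theorem 5

Put $\omega=r-b$. We may assume $\omega\ge1/m$. We may also assume that $\gamma$ is below a small absolute constant, since otherwise $\varepsilon\ge1$ for large $C$. Conjugating the dynamics by a diagonal sign matrix, we arrange that $\beta\ge0$. By Lemma 1, $\langle s\rangle=b$, so negative spikes have density $\omega/2$.

**Step 1: negative spikes require energy.** Let $\phi_i[t]=1$ if the first spike of neuron $i$ strictly after time $t$ exists and is negative. Otherwise let $\phi_i[t]=0$.

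Consider a maximal run of $k$ negative spikes in the spike sequence of one neuron. Suppose that it follows a positive spike at time $t_1$ and ends at time $t_2$. Then $\Delta\phi[t_1]=1$ and $\Delta\phi[t_2]=-1$. By (2),
$$x[t_1]-x[t_2]=u[t_1]-u[t_2]+k+\beta\,(t_2-t_1)>k-\kappa\ge hk .$$
Every jump of $\phi$ arises in this way, except possibly one at the end of an initial run. Run lengths are bounded, because $y$ is bounded and $\beta\ge0$. As $x$ is also bounded, initial and unfinished runs do not affect the means. Hence
$$-\langle x\,\Delta\phi\rangle\ge\frac{h\omega}2,\qquad \langle|\Delta\phi|\rangle\le\omega .$$
Lemma 2 gives $\mathcal E(\phi)\le L_m\omega/2$. By (4),
$$h^2\omega\le2\gamma^2L_m\,\mathcal E(y).\tag{14}$$

**Step 2: the energy is controlled by the total rate.** From $y=x-u$, $|u|\le1+q$ and $|\Delta_dy|\le\frac32d$,
$$|\Delta_dy|\le\min(|\Delta_dy|,2)+|\Delta_dx|+\min\big(\tfrac32d,q[t]\big)+\min\big(\tfrac32d,q[t-d]\big).$$
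Since $\langle|\Delta y|\rangle\le r+b\le2r$, the first term on the right has mean square at most $4\min(rd,2)$. The estimates (4), (7), (8) and (12) now give
$$\mathcal E(y)\le Cr\ln(e/r)+C\gamma\,\mathcal E(y).$$
For small $\gamma$, the last term can be absorbed on the left. Since $r\ge1/m$, (3) then gives $\mathcal E(y)\le CrL_m$.

Substituting into (14) proves $\omega\le\varepsilon r$. If $\varepsilon\le1/2$, this gives $r\le b/(1-\varepsilon)\le(1+2\varepsilon)b$. ∎
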